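# A Short Proof of the Guarantee for Noisy Sparse Subspace Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the theorem of Wang and Xu that the LASSO version of Sparse Subspace Clustering (SSC) makes no false connections under bounded adversarial noise. We derive the whole theorem by applying the obtuse-angle property of a Euclidean projection at two points. The argument needs no auxiliary primal program, no bound on the regression coefficients, no duality theorem and no circumradius computation. It also gives a wider range for the tuning parameter.

## 1. Introduction

In subspace clustering, one observes unlabelled points near a union of low-dimensional subspaces and has to group them by subspace. SSC (Elhamifar and Vidal, 2013) regresses each point on all the others with an $\ell_1$ penalty, and links two points when one is used to represent the other. The main theorem of Wang and Xu (2016, Theorem 6) says that all these links are correct if the noise is small compared with the gap between two geometric quantities, the *inradius* and the *subspace incoherence*.

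The difficulty is that noise pushes the dual vector $\nu$ out of the subspace, while the inradius and the incoherence only give information inside it. Wang and Xu bound the two components of $\nu$ separately. The inner component is bounded through the outer one. The outer one is bounded through the $\ell_1$ norm of the solution of an auxiliary LASSO, and that norm through a noiseless linear program and its dual. The last bound involves the outer component again, so a quadratic inequality has to be solved before the estimates can be recombined.

We replace this chain by one step. Project $\nu$ onto the subspace, and shrink the result by an explicit factor so that it becomes a feasible point $u$. The optimality of $\nu$, tested against $u$, bounds $\|\nu-u\|$ in one line. The triangle inequality then gives the condition on the tuning parameter, with a better constant than before.

Section 2 discusses earlier work and Section 3 fixes the notation. Section 4 states the results, and Section 5 contains the complete proof. Appendix A compares it with the original, and Appendix B gives two examples on the limits of the results.

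## 2. Related works

### 2.1 Guarantees for noiseless data

Soltanolkotabi and Candès (2012) showed that noiseless SSC succeeds when the incoherence is smaller than the inradius. They compute a dual vector from the correct cluster alone and check that its inner product with every foreign point is less than one in absolute value. You et al. (2016) use the same kind of criterion for the elastic net. We use it too, and it is not new.

### 2.2 Guarantees under noise

The closest work is Wang and Xu (2016), which extends their 2013 conference paper. The definitions below are theirs, and so, in essence, is the argument of Section 5.4. We know of no earlier simplification of their proof that retains their statement.

Other analyses prove different statements. Soltanolkotabi, Elhamifar and Candès (2014) treat randomly sampled data. Charles, Jalali and Willett (2017) follow the strategy of Wang and Xu with a different, unprojected incoherence, for which they tolerate more noise. Tsakiris and Vidal (2018) obtain other sufficient conditions, also with higher noise tolerance, from a reduced primal program, strong duality and a new bound on the dual vector. Wang, Wang and Singh (2016) handle compressed data, using strong convexity to bound the perturbation of dual solutions.

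### 2.3 The LASSO dual as a projection

The LASSO dual is well known to be a projection onto a polyhedron, as Wang and Xu point out in their geometric discussion. This view underlies safe screening rules (Wang, Wonka and Ye, 2015), from which we borrow two devices. One is to obtain feasible dual points by scaling (El Ghaoui, Viallon and Rabbani, 2012). The other is to insert such points into the variational inequality of the projection (Liu et al., 2014). Our contribution is the test point of Section 5.2 and the estimate it yields.

## 3. Problem setup

**Notations.** We observe $x_j=y_j+z_j\in\mathbb R^n$ for $j=1,\dots,N$. The indices are partitioned into clusters $I_1,\dots,I_L$. For $j\in I_\ell$, the clean point $y_j$ is a unit vector in a linear subspace $\mathcal S_\ell$. We write $\mathbb P_\ell$ for the orthogonal projection onto $\mathcal S_\ell$ and $\|\cdot\|$ for the Euclidean norm.

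**Method.** Given $\lambda>0$, LASSO-SSC solves, for each $i$,
$$
\min_{c}\ \|c\|_1+\frac\lambda2\Big\|x_i-\sum_{j\ne i}c_jx_j\Big\|^2. \tag{3.1}
$$

**Definition 1 (LASSO subspace detection property).** The property holds with parameter $\lambda$ if, for every $\ell$ and $i\in I_\ell$, every minimizer of (3.1) is non-zero and is supported in $I_\ell$.

## 4. Main results

### 4.1 Deterministic model

**Definition 2 (Projected dual direction).** For $i\in I_\ell$, let $\nu_i$ be the unique maximizer of $\langle x_i,w\rangle-\frac1{2\lambda}\|w\|^2$ over
$$
K_i=\{w\in\mathbb R^n:\ |\langle x_j,w\rangle|\le1\ \text{ for all } j\in I_\ell\setminus\{i\}\}.
$$
Set $v_i=\mathbb P_\ell\nu_i/\|\mathbb P_\ell\nu_i\|$, or $v_i=0$ if $\mathbb P_\ell\nu_i=0$.

**Definition 3 (Projected subspace incoherence).** Set $\mu_\ell=\max\{|\langle y_k,v_i\rangle|:\ i\in I_\ell,\ k\notin I_\ell\}$.

**Definition 4 (Inradius).** For $i\in I_\ell$, let $\mathcal Q_i=\mathrm{conv}\{\pm y_j: j\in I_\ell\setminus\{i\}\}$. Let $r_\ell$ be the largest number such that every $\mathcal Q_i$ with $i\in I_\ell$ contains a Euclidean ball of $\mathcal S_\ell$ of that radius. Set $r=\min_\ell r_\ell$.

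**Definition 5 (Deterministic noise model).** The vectors $z_j$ are arbitrary. Their size is measured by $\delta=\max_j\|z_j\|$ and $\delta_1=\max_{j,\ell}\|\mathbb P_\ell z_j\|$.

Thus $r_\ell\le1$ and $\delta_1\le\delta$.

**Theorem 6 (Wang and Xu).** *Suppose that, for every $\ell$,*
$$
\mu_\ell<r_\ell\qquad\text{and}\qquad\delta\le\frac{r(r_\ell-\mu_\ell)}{2+7r_\ell}. \tag{4.1}
$$
*Then the LASSO subspace detection property holds whenever*
$$
\frac1{r-2\delta-\delta^2}<\lambda<\min_\ell\frac{r_\ell-\mu_\ell-2\delta_1}{\delta(1+\delta)(2+r_\ell-\delta_1)}, \tag{4.2}
$$
*and this range is non-empty. For $\delta=0$ its right endpoint is $+\infty$.*

Our argument gives the following sharper criterion, from which Theorem 6 follows.

**Theorem 7.** *The LASSO subspace detection property holds with parameter $\lambda>0$ if, for every $\ell$,*
$$
\mu_\ell+2\delta_1+\lambda\delta(1+\delta)(1+r_\ell)<r_\ell \tag{4.3}
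$$
*and*
$$
\lambda(r_\ell-2\delta_1-\delta^2)>1. \tag{4.4}
$$

**Tuning parameter $\lambda$.** Condition (4.3) replaces the factor $2+r_\ell-\delta_1$ in (4.2) by $1+r_\ell$. The resulting upper bound on $\lambda$ cannot be multiplied by any constant greater than one (Appendix B).

**Dependence of $\mu_\ell$ on $\lambda$.** As Tsakiris and Vidal (2018) stress, $\mu_\ell$ itself depends on $\lambda$, so "non-empty" means that the left endpoint of (4.2) is below the right one. Our proof uses $\mu_\ell$ only as an upper bound. Both theorems therefore also hold with $\sup_\lambda\mu_\ell$ in its place, and then (4.2) is a fixed interval.

### 4.2 Geometric interpretation

Consider the slice $K_i\cap\mathcal S_\ell$. The inradius confines it to a ball of radius $1/(r_\ell-\delta_1)$. A point of the slice in the direction $v_i$ therefore has inner product at most $(\mu_\ell+\delta_1)/(r_\ell-\delta_1)$ with any foreign data point. Without noise, $\nu_i$ is such a point. With noise, we only have to show that $\nu_i$ is close to one.

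## 5. Proof of the Deterministic Result

Sections 5.1–5.3 exclude false connections and Section 5.4 excludes the zero solution, which proves Theorem 7. Section 5.5 deduces Theorem 6.

Assume (4.3) and (4.4), so that in particular $r_\ell>\delta_1$. Fix $i\in I_\ell$, and write $J=I_\ell\setminus\{i\}$, $K=K_i$ and $\nu=\nu_i$.

### 5.1 Optimality conditions

Completing the square in Definition 2 shows that $\nu$ is the point of the closed convex set $K$ nearest to $\lambda x_i$. The distance cannot decrease along a segment from $\nu$ into $K$, which gives the obtuse-angle inequality
$$
\langle\lambda x_i-\nu,\ w-\nu\rangle\le0\qquad\text{for all }w\in K. \tag{5.1}
$$

Let $c$ be any minimizer of (3.1), and put $\theta=\lambda\big(x_i-\sum_{j\ne i}c_jx_j\big)$. Minimality in the coordinate $c_j$ says that $\langle x_j,\theta\rangle$ is a subgradient of $|\cdot|$ at $c_j$, that is,
$$
|\langle x_j,\theta\rangle|\le1\quad\text{and}\quad c_j\langle x_j,\theta\rangle=|c_j|\qquad\text{for all }j\ne i. \tag{5.2}
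$$
In particular $\theta\in K$.

### 5.2 Construction of a test point

Being symmetric and convex, $\mathcal Q_i$ contains the ball of $\mathcal S_\ell$ with radius $r_\ell$ and centre $0$. For non-zero $w\in\mathcal S_\ell$, the vector $r_\ell w/\|w\|$ is thus a convex combination of the points $\pm y_j$, $j\in J$. So some $j\in J$ has $|\langle y_j,w\rangle|\ge r_\ell\|w\|$. Since $|\langle z_j,w\rangle|\le\delta_1\|w\|$, we get
$$
\max_{j\in J}|\langle x_j,w\rangle|\ge(r_\ell-\delta_1)\|w\|\qquad\text{for all }w\in\mathcal S_\ell. \tag{5.3}
$$

**Lemma 8.** *There is a scalar multiple $u$ of $\mathbb P_\ell\nu$ such that*
$$
\|u\|\le\frac1{r_\ell-\delta_1}\qquad\text{and}\qquad\|\nu-u\|\le\frac{\lambda\delta(1+r_\ell)}{r_\ell-\delta_1}.
$$

*Proof.* Put
$$
\nu^\perp=\nu-\mathbb P_\ell\nu,\qquad\tau=\delta\|\nu^\perp\|,\qquad u=\frac{\mathbb P_\ell\nu}{1+\tau}.
$$
Every $j\in I_\ell$, including $j=i$, satisfies $|\langle x_j,\nu^\perp\rangle|=|\langle z_j,\nu^\perp\rangle|\le\tau$. Hence $|\langle x_j,\mathbb P_\ell\nu\rangle|\le1+\tau$ for $j\in J$. So $u\in K$, and (5.3) gives the first bound.

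The difference $h=\nu-u=\nu^\perp+\tau u$ is a sum of two orthogonal vectors. It follows that $\langle u,h\rangle\ge0$ and $\tau\le\delta\|h\|$. Using (5.1) with $w=u$ in the second step,
$$
\|h\|^2\le\langle\nu,h\rangle\le\lambda\langle x_i,h\rangle\le\lambda\tau\big(1+(1+\delta_1)\|u\|\big)\le\lambda\delta\|h\|\,\frac{1+r_\ell}{r_\ell-\delta_1}.
$$
This gives the second bound. ∎

### 5.3 Dual separation

Let $k\notin I_\ell$. Since $u$ is a multiple of $v_i$, we have $|\langle x_k,u\rangle|\le(\mu_\ell+\delta_1)\|u\|$. Lemma 8 and (4.3) give
$$
|\langle x_k,\nu\rangle|\le|\langle x_k,u\rangle|+(1+\delta)\|\nu-u\|\le\frac{\mu_\ell+\delta_1+\lambda\delta(1+\delta)(1+r_\ell)}{r_\ell-\delta_1}<1. \tag{5.4}
$$
Now take $w=\theta$ in (5.1), substitute $\lambda x_i=\theta+\lambda\sum_{j\ne i}c_jx_j$, and use (5.2):
$$
0\ge\|\theta-\nu\|^2+\lambda\sum_{j\ne i}c_j\langle x_j,\theta-\nu\rangle\ge\lambda\sum_{j\ne i}|c_j|\big(1-|\langle x_j,\nu\rangle|\big).
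$$
The factor $1-|\langle x_j,\nu\rangle|$ is non-negative for $j\in J$ because $\nu\in K$. It is positive for $j\notin I_\ell$ by (5.4). Hence $c_j=0$ for all $j\notin I_\ell$.

### 5.4 Excluding the trivial solution

By (5.3) with $w=y_i$, some $j\in J$ has $|\langle x_j,y_i\rangle|\ge r_\ell-\delta_1$. Also $|\langle x_j,z_i\rangle|\le\delta_1+\delta^2$. If $c=0$, then $\theta=\lambda x_i$, and (4.4) gives
$$
|\langle x_j,\theta\rangle|\ge\lambda(r_\ell-2\delta_1-\delta^2)>1,
$$
contrary to (5.2). Theorem 7 is proved. ∎

### 5.5 The range of $\lambda$

Now assume only (4.1), and put $g=r_\ell-\mu_\ell$. Both $r$ and $g$ lie in $(0,r_\ell]$, and $r_\ell\le1$, so (4.1) gives $\delta\le\min(r,g)/9$. In particular $r-2\delta-\delta^2\ge r-3\delta>0$, and the left inequality of (4.2) implies (4.4). The right inequality implies (4.3), because $2+r_\ell-\delta_1\ge1+r_\ell$. (For $\delta=0$, condition (4.3) is just $\mu_\ell<r_\ell$.) So Theorem 7 applies.

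The range is clearly non-empty if $\delta=0$. If $\delta>0$, then $rg\ge(2+7r_\ell)\delta$ gives, for every $\ell$,
$$
\begin{aligned}
(r-2\delta-\delta^2)(g-2\delta_1)&\ge(r-3\delta)(g-2\delta)\ge rg-5r_\ell\delta+6\delta^2\\
&\ge\delta(2+2r_\ell+6\delta)>\delta(1+\delta)(2+r_\ell-\delta_1).
\end{aligned}
$$
This says that the left endpoint of (4.2) is below the right one. Theorem 6 is proved. ∎

## 6. Conclusion and Future Directions

The deterministic guarantee for noisy SSC follows from inequality (5.1) at two points. At $u$, it shows that the dual vector stays near the slice $K\cap\mathcal S_\ell$. At $\theta$, it shows that no solution uses a foreign point. It would be interesting to know whether a similar test point shortens the analyses for missing entries and for compressed data.

## Appendix A. Differences to Wang and Xu (2016)

Both proofs establish the separation $|\langle x_k,\nu\rangle|<1$. The table shows what replaces each part of the original. Its numbering follows the long version, arXiv:1309.1233.

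| Task | Wang and Xu | This paper |
|---|---|---|
| Separation implies correct support | A certificate lemma, an auxiliary LASSO and strong duality (§§5.1–5.2) | (5.1) at $w=\theta$ |
| Component of $\nu$ in $\mathcal S_\ell$ | Polar sets, the inradius–circumradius identity and a perturbation lemma for inradii (§5.3.1) | (5.3) at $w=u$ |
| Component of $\nu$ outside $\mathcal S_\ell$ | A bound on the coefficients, a noiseless linear program and its dual, and a quadratic inequality (§5.3.2) | (5.1) at $w=u$ |
| Combining the bounds | Substitution of one bound into the other, then several relaxations (§5.3.3) | The triangle inequality (5.4) |

The last two savings come from estimating $\nu-u$ instead of $\nu^\perp$. This one vector contains both effects of the noise: the part $\nu^\perp$ that leaves the subspace, and the excess length $\tau u$ inside it.

## Appendix B. Two examples

Neither example is used in Section 5.

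**The upper bound on $\lambda$.** Let $\mathcal S_1,\mathcal S_2$ be the coordinate axes of $\mathbb R^2$, with clean points $e_1,e_1,e_2,e_2$. Observe
$$
x_1=e_1+\delta e_2,\qquad x_2=e_1-\delta e_2,\qquad x_3=x_4=e_2.
$$
Then $r_\ell=1$, $\mu_\ell=0$ and $\delta_1=\delta$, so (4.3) reads $2\lambda\delta<(1-2\delta)/(1+\delta)$.

Suppose a minimizer for $x_1$ uses only $x_2$. The vector $w=\delta e_1+e_2=\delta x_2+(1+\delta^2)x_3$ is orthogonal to $x_2$, so (5.2) gives
$$
2\lambda\delta=\langle w,\theta\rangle\le1+\delta+\delta^2.
$$
The ratio of this necessary bound to the sufficient one tends to $1$ as $\delta\to0$.

**Random noise.** Wang and Xu also state a variant for independent, spherically symmetric noise (their Theorem 8). We do not reprove it, because its range of $\lambda$ is too wide as stated. It claims success with probability at least $1-9/N$. For fixed $N$, $\delta$ and subspace dimensions, and gaps $r_\ell-\mu_\ell$ bounded away from zero, its hypotheses hold for large $n$ and its range tends to $(1/r,\infty)$.

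Take five copies each of two unit vectors with inner product $1/2$, so that $N=10$, $r_\ell=1$ and $\mu_\ell\le1/2$. Add independent noise vectors, uniform on the unit sphere, and let $\lambda=20$. Let $\eta$ be the largest value of $|\langle x_j,x_k\rangle-\langle y_j,y_k\rangle-\mathbf 1_{j=k}|$. Then $\eta\to0$ in probability as $n\to\infty$.

Suppose a minimizer $c$ for $x_i$ is supported on the set $J$ of the four other indices in its cluster, and put $s=\sum_jc_j$. Comparison with the zero vector gives $\|c\|_1\le40$. For $j\in J$ and any foreign $k$, we therefore have
$$
\langle x_j,\theta\rangle=20(1-s-c_j)+O(\eta),\qquad\langle x_k,\theta\rangle=10(1-s)+O(\eta).
$$
Thus $10\langle x_k,\theta\rangle-\sum_{j\in J}\langle x_j,\theta\rangle=20+O(\eta)$, whereas (5.2) bounds the left side by $14$. So the probability of success tends to $0$.

The original argument treats $\nu^\perp$ as independent of the noise vectors in its own cluster, although it is computed from them. Theorem 6 is not affected. We make no claim about the semi-random and fully random results that Wang and Xu derive from their Theorem 8.
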